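# Highly Coherent Sign Ensembles and Order-Optimal Support Detection Bounds for OMP in Very High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct random $M\times N$ matrices with entries $\pm1/\sqrt M$ for noiseless support detection (SD) by $K$ iterations of unmodified orthogonal matching pursuit (OMP). Let $K\to\infty$ with $\ln N\ge K^{40}$. Then $(4+o(1))K\ln N/\ln K$ measurements suffice, with probability tending to one, for any fixed complex signal with exactly $K$ nonzero entries. If no entry carries more than a fraction $1/\ln K$ of the energy, the constant 4 becomes 2. For this class of signals, no sign ensemble and no decoder achieves a smaller constant.

## I. Introduction

Measurement matrices built from phase shifters have entries of constant modulus. Duan, Kim, Dai and Perrins [1] studied the ensemble with independent uniform phases. From its coherence statistics they derived the guarantee $M=O(K^2\ln(KN))$ for SD by OMP, and they asked whether a differently structured ensemble could do better. We study how far this can go when the phases take finitely many values, as they do in hardware. Our constructions use only two phases.

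For independent signs or Gaussian entries, Tropp and Gilbert [2] showed that $O(K\ln N)$ measurements suffice for each fixed signal. Fletcher and Rangan [3] obtained $(2+o(1))K\ln N$ for real Gaussian matrices, and signal-dependent refinements appear in [4]. We know of no published guarantee of smaller order for $K$ iterations of OMP on a sign matrix that covers signals with equal magnitudes.

For arbitrary decoders, the counting bound from coin weighing [5], [6] requires only about $2K\ln(N/K)/\ln K$ binary measurements. When $K$ is a power of $N$, exhaustive search attains this bound for binary signals [7], and a specially designed efficient decoder attains its order for bounded integer signals [8]. Binary matrices with this order of rows can also separate all sparse real vectors [9]. None of these results concerns OMP.

We show that OMP itself closes this gap of $\ln K$ when $K$ is large and $\ln N\ge K^{40}$. It meets the counting bound, including the constant, for each signal without a dominant entry, and it comes within a factor of two for each remaining signal. No lower bound on the nonzero magnitudes is assumed. In contrast to [1], all columns of our matrices are nearly parallel.

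We borrow two ideas. One is the comparison with OMP restricted to the true support [2]. The other is successive cancellation with exponentially varying powers [10], [11]. In those works the signal powers are designed and the decoder is adapted to them. Here the signal is arbitrary, the columns have equal norms and the decoder is fixed, so the sign patterns must create both the powers and the cancellation order.

## II. The Ensemble and Its Correlation Statistics

Write $\ell=\ln K$, and fix $\delta\in(0,1/100)$ and $\theta\in\{0,1/2\}$. Constants $C$ and the symbols $O(\cdot)$, $o(1)$ refer to $K\to\infty$. They may depend on $\delta$, but are uniform in $M$, $N$ and the signal. Assume $M\ge\max\{K^{40},2K\ln N/\ell\}$.

### A. Construction

*Weights.* Put
$$w_+=K^{-\theta-\delta},\qquad w_0=K^{-4\delta}w_+,\qquad w_-=K^{-(1+\theta)/2+2\delta},$$
so that
$$w_+/w_-=K^{(1-\theta)/2-3\delta},\qquad w_-^2/w_+=K^{-1+5\delta}.\tag{1}$$
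A random weight $w\in[w_-,w_+]$ has law $\pi(w)\,dw/w$, where
$$\pi(w)=\frac{\min\{1,(w_0/w)^{1/4}\}}{\Lambda},\qquad \Lambda=\Big(\frac{1-\theta}2-7\delta\Big)\ell+4(1-K^{-\delta}).$$
For any subscript we write $\gamma_\bullet=\sqrt{1-w_\bullet}$.

*Rows.* Let $M_0=K^{26}$ and
$$d=\Big\lceil \frac{M\ell}{KM_0}\Big\rceil,\qquad w_a=\frac{4dM_0}{M},\qquad d_0=\Big\lfloor \frac{M(1-\gamma_a)}{2M_0}\Big\rfloor-d\ge0.$$
Thus $4\ell/K\le w_a=(4+o(1))\ell/K$. Form $M_0$ *anchor cells*, each consisting of $\lceil\ell^3\rceil$ slots of $2d$ rows, together with $d_0$ extra rows. From the other rows form $M_0$ *main cells* of the largest possible common length $n$. Fewer than $M_0$ rows are left over, and $\alpha=nM_0/M=1-o(1)$.

*Labels.* There are $K^3$ labels $c$, with independent random weights $w_c$. Define $q_c$ and $\beta_c\in(0,1)$ by
$$q_c=\frac1n\Big\lceil \frac{nw_c^2}{8w_+}\Big\rceil,\qquad (1-\beta_c)(1-q_c)=\frac{1+\gamma_c}2 .$$
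Label $c$ independently *marks* each main cell with probability $\beta_c$ and each anchor cell with probability $(1-\gamma_c)/2$.

*Columns.* Set $\mathbf a_j=\sigma_j\mathbf s_j/\sqrt M$, with independent uniform signs $\sigma_j$. Given the labels' weights and marks, the vectors $\mathbf s_j\in\{\pm1\}^M$ are independent. Entries not specified below equal $+1$.

- With probability $\ell/K$, column $j$ is an *anchor*. It chooses a uniform slot number. The integer $j-1$ is written with $dM_0\ge\log_2N$ bits, and $d$ bits are placed in the chosen slot of each anchor cell, each bit as $(1,-1)$ or $(-1,1)$. All extra rows equal $-1$. We set $w_j=w_a$.
- Otherwise column $j$ is *ordinary*. It chooses a uniform label $c$ and inherits its parameters, so that $w_j=w_c$. It equals $-1$ on every cell marked by $c$. In each unmarked main cell it equals $-1$ on a uniform set of $q_cn$ rows, called its *private flips*.

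For an ordinary column write $\mathbf s_j=\mathbf u_c+\mathbf v_j$, where $\mathbf u_c$ is the mean over the private flips. The vector $\mathbf u_c$ is constant on cells. The vector $\mathbf v_j$ sums to zero on every main cell and vanishes elsewhere. Hence $\mathbf v_j$ is orthogonal to every $\mathbf u_{c'}$ and every anchor. Put $\langle\mathbf s,\mathbf s'\rangle=\mathbf s^T\mathbf s'/M$ and
$$p_c=2\alpha q_c(1+\gamma_c)=(1+o(1))\frac{w_c^2}{2w_+},\qquad \lambda_c=\frac{p_c}{w_c}<1.\tag{2}$$

The design works as follows. Once OMP has projected out the common component of the columns, it ranks index $i$ roughly by $w_i|x_i|$. The private flips of that index are received with power $p_i|x_i|^2$, which is nearly proportional to $(w_i|x_i|)^2$. Thus OMP cancels the strongest interference first. The anchors protect the first iteration, when the common component is still present.

### B. Correlation Statistics

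Fix $\mathbf x\in\mathbb C^N$ with support $\mathcal S$ of size $K$, and let $\mathcal O$ be the set of ordinary indices in $\mathcal S$. For $\boldsymbol\xi\in\mathbb R^{\mathcal O}$ let $\mathbf Y(\boldsymbol\xi)=-\frac12\sum_{i\in\mathcal O}\xi_i\mathbf v_i$. For deterministic $\boldsymbol\xi$, let $P(\boldsymbol\xi,\Theta)$ be the probability that $Y_m(\boldsymbol\xi)>\Theta$ in a given main row $m$, conditional on the weights and label choices.

**Lemma 1.** *With probability $1-o(1)$ the following hold.*

(a) *$\mathcal S$ contains between $\ell/2$ and $2\ell$ anchors, with distinct slots. The indices in $\mathcal O$ have distinct labels.*

(b) *For all labels $c,c'$, anchors $j$ and $i,i'\in\mathcal O$, up to errors $O(K^{-12})$,*
$$\langle\mathbf u_c,\mathbf u_{c'}\rangle=\gamma_c\gamma_{c'}+(w_c-p_c)1_{c=c'},\quad \langle\mathbf u_c,\mathbf s_j\rangle=\gamma_c\gamma_a,\quad\langle\mathbf v_i,\mathbf v_{i'}\rangle=p_i1_{i=i'}.$$

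(c) *For all $\boldsymbol\xi$ and $\Theta\ge0$,*
$$\frac1M\sum_m(Y_m(\boldsymbol\xi)-\Theta)_+\le\|\boldsymbol\xi\|_1\big(P(\boldsymbol\xi,\Theta)+O(K^{-12})\big).$$

*Proof:* See Appendix A.

From now on we absorb $\sigma_i$ into $x_i$, so the entries of $\mathbf x$ carry independent random signs. For $|\omega|=1$ write $[z]_\omega=\mathrm{Re}(\bar\omega z)$. Put $\zeta_i=w_ix_i$ and
$$\mathcal N(\omega,y)=\#\{i\in\mathcal O:[\zeta_i]_\omega>y\},\qquad \nu(y)=\sum_{i\in\mathcal O:\,|\zeta_i|>y}\frac1{w_i},$$
$$\mathcal J(f,y)=\{i\in\mathcal O:\ \max(|f+\zeta_i|,|f-\zeta_i|)\le|f|+y\}.$$

**Lemma 2.** *With probability $1-o(1)$ the following hold for all $|\omega|=1$, $f\in\mathbb C$, $y>0$ and $s\ge1$. Indices range over $\mathcal O$, and $\mathcal N=\mathcal N(\omega,y)$, $\mathcal J=\mathcal J(f,y)$.*

(a) $\big|\sum_{\mathcal J}\gamma_i[x_i]_\omega\big|\le C\big(\ell\sum_{\mathcal J}[x_i]_\omega^2\big)^{1/2}$.

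(b) $\#\{|[\zeta_i]_\omega|>y\}\le C(\mathcal N+\ell)$ *and* $\#\{|[x_i]_\omega|>2y/w_+\}\le C\ell K^\delta(\mathcal N+\ell)$.

(c) $\sum_{|[\zeta_i]_\omega|\le y}[\zeta_i]_\omega^2\le Cy^2(\mathcal N+K^{1-\delta})$.

(d) $\sum_{|\zeta_i|\le y}|\zeta_i|^2\le(1+o(1))\,y^2K/(2\Lambda)$.

(e) $\nu(sy)\ge s^{-5/4}\nu(y)-CK^{1-\delta}/w_+$.

*Proof:* See Appendix B.

**Remark 1.** By Lemma 1(b), every $\mathbf s_j$ has inner product $1-O(w_+)$ with a fixed anchor. Hence all pairs of columns satisfy $|\mathbf a_i^*\mathbf a_j|\ge1-O(K^{-\delta})$, and no guarantee based on small coherence applies.

## III. Support Detection Bounds for OMP

### A. Measurement Model and OMP Algorithm

We observe $\mathbf A\mathbf x$. In each iteration OMP selects the column whose correlation with the residual has the largest modulus, breaking ties by the smallest index. The new residual is the component of $\mathbf A\mathbf x$ orthogonal to all selected columns. Let $\mathcal V_{\rm SSD}$ be the event that the first $K$ selections form $\mathcal S$.

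*Restricted OMP* is the same procedure with its choices limited to $\mathcal S$. At step $t\in\{0,\dots,K-1\}$ it has selected a set $\mathcal T$ of size $t$. Put $\mathcal U=\mathcal S\setminus\mathcal T$. The residual is $\mathbf r/\sqrt M$, where $\mathbf r=\sum_{\mathcal S}h_i\mathbf s_i$ and $h_i=x_i$ on $\mathcal U$. Define
$$f=\sum_{\mathcal S}\gamma_ih_i,\qquad z_i=w_ih_i,\qquad g_i=\gamma_if+z_i,\qquad\rho=\max_{\mathcal S}|g_i|,$$
$$\tau_\omega=\rho-\gamma_-([f]_\omega)_+,\qquad\tau=\min_\omega\tau_\omega=\rho-\gamma_-|f|.$$

By Lemma 1, the Gram matrix of $(\mathbf s_i)_{i\in\mathcal S}$ is entrywise within $O(K^{-12})$ of $\mathbf G=\boldsymbol\gamma\boldsymbol\gamma^T+\mathrm{diag}(w_i)\succeq K^{-1}\mathbf I$. In particular it is invertible. Since $\mathbf g=\mathbf G\mathbf h$, we have $\rho>0$ and
$$\|\mathbf h\|_1\le K^2\rho,\qquad\langle\mathbf s_i,\mathbf r\rangle=g_i+O(K^{-10}\rho)\quad(i\in\mathcal S).\tag{3}$$

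### B. Support Detection Performance Guarantee

The main work is to compare the interference with the margin $\tau_\omega$ along the whole run.

**Lemma 3.** *Suppose that $\theta=1/2$, or that $\theta=0$ and*
$$\|\mathbf x\|_2^2\ge\|\mathbf x\|_\infty^2\ln K.\tag{4}$$
*There is an event of probability $1-o(1)$, not involving the private flips of columns outside $\mathcal S$, on which every step of restricted OMP satisfies:*

(a) *$|\langle\mathbf s_j,\mathbf r\rangle|<\max_{\mathcal S}|\langle\mathbf s_i,\mathbf r\rangle|$ for every anchor $j\notin\mathcal S$;*

(b) *$|f|\le2\rho$ and $\tau\ge w_-\rho/3$;*

(c) *$\sum_{\mathcal O}[z_i]_\omega^2\le(1+o(1))\,\tau_\omega^2K/(2\Lambda)$ for all $|\omega|=1$.*

*Proof:* See Appendix C.

**Theorem 1.** *For every $\epsilon>0$ there are $\delta$ and $K_0$ with the following property. Let $K\ge K_0$, $N\ge K$ and $M\ge K^{40}$, and fix $\mathbf x\in\mathbb C^N$ with exactly $K$ nonzero entries. The ensemble of Section II gives $\Pr(\mathcal V_{\rm SSD})\ge1-\epsilon$ in each of these cases:*

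(a) *$\theta=0$, $\mathbf x$ satisfies (4), and $M\ge(2+\epsilon)K\ln N/\ln K$;*

(b) *$\theta=1/2$ and $M\ge(4+\epsilon)K\ln N/\ln K$.*

*Proof:* See Appendix D.

The matching converse is the classical counting argument [5], [6], which we include for completeness.

**Theorem 2.** *Let $N\ge K\ge3$. For every ensemble of $M\times N$ sign matrices and every decoder, some $\mathbf x\in\{0,1\}^N$ with $K$ ones is detected with probability at most*
$$\ell^{-1}+(2\pi eK\ell)^{M/2}\Big/\binom NK .$$
*For entries in any alphabet of size $L$, the same holds with the bound $(K+1)^{(L-1)M}/\binom NK$.*

*Proof:* See Appendix E.

Fix an error probability in $(0,1)$. Let $M^\star_{\rm all}$ be the least $M$ for which some sign ensemble lets OMP meet it for each signal with $K$ nonzero entries. Define $M^\star_{\rm spread}$ likewise for the signals that also satisfy (4). Binary signals satisfy (4), and $\ln\binom NK=(1-o(1))K\ln N$ when $\ln N\ge K^{40}$. The two theorems therefore give the following.

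**Corollary 1.** *As $K\to\infty$ with $\ln N\ge K^{40}$,*
$$M^\star_{\rm spread}=(2+o(1))\frac{K\ln N}{\ln K},\qquad M^\star_{\rm spread}\le M^\star_{\rm all}\le(4+o(1))\frac{K\ln N}{\ln K}.$$
*For any fixed even number of equally spaced phases, the optimal order is again $K\ln N/\ln K$.*

**Remark 2.** The dependence on $N$ is caused by phase quantization. With unrestricted phases, take $\mathbf a_j=\mathbf f_{b(j)}\otimes(1,e^{2\pi\mathrm ij/N})^T/\sqrt2$, where the $\mathbf f_{b(j)}$ are independent uniform columns of the unitary $B\times B$ Fourier matrix. With probability at least $1-K^2/(2B)$, the values $b(j)$ are distinct on $\mathcal S$. The true columns are then orthonormal. Each false column correlates with at most one of them, with modulus below one. So OMP succeeds with $M=2B$ for every $N$.

## IV. Conclusion and Discussion

For sign matrices in very high dimension, the bound $O(K^2\ln(KN))$ of [1] can be lowered to order $K\ln N/\ln K$ and no further. Under (4), replacing OMP by any other decoder cannot improve even the leading constant.

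The result has three limitations. First, the condition $M\ge K^{40}$, although not optimized, puts the construction beyond simulation, and we claim no improvement when $N$ is polynomial in $K$. Second, the measurements are noiseless and the signal is exactly sparse. Stable recovery of approximately sparse signals needs order $K\ln(N/K)$ measurements [12]. Third, for signals with dominant entries we have only placed the optimal constant between 2 and 4.

## Appendix A: Proof of Lemma 1

Part (a) follows from Chebyshev's inequality and the collision bounds $O(1/\ell)$ for slots and $O(1/K)$ for labels.

Condition on the weights and on the types, slots and labels of the columns. In every row belonging to a cell, an ordinary column with label $c$ has mean $\gamma_c$. Also $\mathbb E\langle\mathbf v_i,\mathbf v_i\rangle=4\alpha(1-\beta_i)q_i(1-q_i)=p_i$, and the entries of an anchor average to $\gamma_a+O(K^{-14})$. So (b) holds in expectation up to $O(K^{-14})$. Each inner product is a sum of independent contributions from the cells, each of modulus at most $1/M_0$. By Hoeffding's inequality, a deviation of $K^{-12}$ has probability $e^{-\Omega(K^2)}$. There are only $K^{O(1)}$ products, since $\langle\mathbf u_c,\mathbf s_j\rangle$ is the same for all anchors $j$. This proves (b).

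For (c), note that $|Y_m|\le\|\boldsymbol\xi\|_1$. By homogeneity we may take $\|\boldsymbol\xi\|_1=1$ and $\Theta\le1$. The left side has mean at most $P(\boldsymbol\xi,\Theta)$ and obeys the same deviation bound. It is 1-Lipschitz in $(\boldsymbol\xi,\Theta)$ for the $\ell_1$ norm. A union bound over a $K^{-12}$-net of size $K^{O(K)}$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

Condition on $\mathcal O$ and on distinct labels. The weights and signs on $\mathcal O$ are then independent.

Given the weights, the sets $\mathcal J(f,y)$ do not depend on the signs. There are $K^{O(1)}$ of them, since each is cut out of a planar point set by two discs. For one such set, the vectors $(\gamma_i[x_i]_\omega)_{i\in\mathcal J}$, taken before the signs are applied, span a real space of dimension at most two. Hoeffding's inequality for an orthonormal basis of this space and a union bound give (a).

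Let $H$ be a region $\{[z]_\omega>y\}$ or $\{|z|>y\}$, and let $n(H)$ count the points $\zeta_i$ in it. Cut $[w_-,w_+]$ into $K$ intervals of equal probability. This cuts the range of each $\zeta_i$ into $2K$ deterministic radial segments, and those split by $H$ have total probability at most $1/K$. Discarding or including the split segments gives lower and upper approximations to $n(H)$ whose means differ by at most one. They are determined by which segment endpoints lie in $H$, so there are $K^{O(1)}$ of them. Bernstein's and Hoeffding's inequalities now give, with probability $1-o(1)$ and for all $H$ and $y$,
$$|n(H)-\mathbb En(H)|\le C\big(\sqrt{\ell\,\mathbb En(H)}+\ell\big),\qquad|\nu(y)-\mathbb E\nu(y)|\le\frac{C\sqrt{K\ell}}{w_-}.\tag{5}$$

Opposite half-planes have equal expected counts, which gives the first part of (b). If $|[x_i]_\omega|>2y/w_+$, then
$$\Pr([\zeta_i]_\omega>y)\ge\tfrac12\Pr(w\ge w_+/2)\ge K^{-\delta}/(3\Lambda),$$
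which gives the second part.

Extend $\pi$ by its formula to $w>w_+$, and by zero below $w_-$. The extension adds mass $4K^{-\delta}/\Lambda$ and satisfies $\pi(sw)\ge s^{-1/4}\pi(w)$ for $s\ge1$. A change of variables gives, for every $a>0$,
$$\Pr(w>a/s)\le s^{1/4}\big(\Pr(w>a)+K^{-\delta}\big),$$
$$\mathbb E[w^{-1}1_{w>sa}]\ge s^{-5/4}\,\mathbb E[w^{-1}1_{w>a}]-K^{-\delta}/w_+.$$
The second inequality, with (1) and (5), gives (e). The first, with (5), gives $\#\{|[\zeta_i]_\omega|>u\}\le C(y/u)^{1/4}(\mathcal N+K^{1-\delta})$ for $u\le y$. Integrating against $2u\,du$ on $[0,y]$ gives (c).

Finally, $\pi\le1/\Lambda$ and (5) give $\#\{u<|\zeta_i|\le y\}\le(K/\Lambda)\ln(y/u)+C\sqrt{K\ell}$. The same integration gives (d). ∎

## Appendix C: Proof of Lemma 3

We work on the events of Lemmas 1 and 2.

*Step 1: False anchors.* An ordinary column has exactly the same inner product with every anchor. Two distinct anchors have inner product exactly $1-w_a$ if their slots differ, and in $[1-w_a,1)$ otherwise. Hence there is a number $F$ such that every anchor $i\in\mathcal S$ has $\langle\mathbf s_i,\mathbf r\rangle=F+z_i$. A false anchor has correlation $F$, or $F+\kappa z_i$ with $0\le\kappa<1$ if it shares the slot of $i$. By convexity, (a) follows from
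$$\max_{\mathcal S}|\langle\mathbf s_i,\mathbf r\rangle|>|F|.\tag{6}$$
By (3), $F=\gamma_af+O(K^{-10}\rho)$. So (6) implies $\rho\ge(1-O(K^{-10}))\gamma_a|f|$, which gives (b) because $w_a=o(w_-)$. It remains to prove (6) and (c).

*Step 2: The case $t=0$.* For $k$ nonzero complex numbers, at most $2k$ sign patterns put them all in an open half-plane bounded by a line through the origin. So with probability $1-o(1)$, whatever $F$ is, some true anchor has $\mathrm{Re}(\bar Fx_i)\ge0$. This gives (6).

Define $b>0$ by $\sum_{\mathcal S}\min\{|x_i|^2/b^2,1\}=\ell$, and let $\mathcal B=\{i:|x_i|>b\}$. Then $|\mathcal B|\le\ell$ and $\sum_{i\notin\mathcal B}|x_i|^2\le\ell b^2$. Under (4), $\mathcal B$ is empty. With probability $1-o(1)$,
$$|f|\ge10b,\qquad\Big|\sum_{\mathcal S\setminus\mathcal B}\gamma_ix_i\Big|\le\ell b,\qquad \mathcal B\subset\{i\in\mathcal O:w_i\le K^{-3\delta}w_+\}.\tag{7}$$
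The second claim follows from Chebyshev's inequality and the third from a union bound. For the first we use Esseen's inequality [13]: if $X_i$ are independent real variables with independent copies $X_i'$, then $\sum X_i$ lies in any given interval of length $b$ with probability at most
$$C\Big(\sum\mathbb E\min\{(X_i-X_i')^2/b^2,1\}\Big)^{-1/2}.$$
Given the weights, this is $O(\ell^{-1/2})$ for either the real or the imaginary part of $f$.

An ordinary $i\notin\mathcal B$ has $|g_i|\le(1-0.4w_-)|f|$, while the selected index has $|g_i|\ge(1-O(K^{-10}))\gamma_a|f|$. Therefore the first selection is an anchor or belongs to $\mathcal B$.

For $i\in\mathcal B$, expanding $|g_i|^2\le\rho^2$ and using (b) gives
$$2\gamma_i\mathrm{Re}(\bar fx_i)+w_i|x_i|^2\le\frac{\rho^2-\gamma_i^2|f|^2}{w_i}\le\frac{2\rho\tau}{w_-}+|f|^2\le\frac{C\tau^2}{w_-^2}.$$
By (7), $\sum_{\mathcal B}2\gamma_i\mathrm{Re}(\bar fx_i)\ge-2\ell b|f|\ge-\ell\rho^2$. Hence $\sum_{\mathcal B}w_i|x_i|^2\le C\ell\tau^2/w_-^2$. The sum outside $\mathcal B$ is at most $\ell b^2$, so it obeys the same bound. By (1), $\sum_{\mathcal O}|z_i|^2\le C\ell K^{1-5\delta}\tau^2$, which proves (c) for $t=0$.

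*Step 3: A bound on $f$ for $t\ge1$.* On $\mathcal T$ we have $\langle\mathbf s_i,\mathbf r\rangle=0$, so $g_i=O(K^{-10}\rho)$. Substituting $h_i=(g_i-\gamma_if)/w_i$ in the definition of $f$ gives
$$Df=\sum_{\mathcal U}\gamma_ix_i+O(K^{-8}\rho),\qquad D=1+\sum_{\mathcal T}\frac{\gamma_i^2}{w_i}.\tag{8}$$
Let $R=\max\{\rho-\gamma_+|f|,\rho/K\}$. Then
$$|f+\zeta_i|\le|g_i|+(1-\gamma_i)|f|\le|f|+R\qquad(i\in\mathcal U).\tag{9}$$

Write $f=|f|\omega$, $\xi_i=[x_i]_\omega$ and $\mathcal J=\mathcal J(f,R)$. By (9), $w_i\xi_i\le R$ on $\mathcal U$. Consequently $\mathcal N(\omega,R)\le t$, and the anchors contribute at most $KR/2$ to $\sum_{\mathcal U}\gamma_i\xi_i$. An ordinary $i\in\mathcal U\setminus\mathcal J$ has $|f-\zeta_i|>|f+\zeta_i|$, hence $\xi_i<0$. So (8) and Lemma 2(a) yield
$$D|f|\le C\Big(\ell\sum_{\mathcal J}\xi_i^2\Big)^{1/2}+\sum_{\mathcal T\cap\mathcal J}|\xi_i|+KR.\tag{10}$$
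On $\mathcal J$ we have
$$|\zeta_i|^2+2|f|w_i|\xi_i|\le R^2+2|f|R,\tag{11}$$
and in particular $w_i|\xi_i|\le R$. The middle term of (10) is thus at most $2DR$. By Lemma 2(b),
$$\sum_{\mathcal J}\xi_i^2\le4KR^2/w_+^2+C\ell^2K^\delta tR^2/w_-^2.$$
With $\Delta=w_+D\ge t/2$, we obtain
$$\frac{|f|}R\le2+\frac C\Delta\Big(\sqrt{K\ell}+K^{(1-\theta)/2-2\delta}\sqrt t+K^{1-\theta-\delta}\Big).$$

If $\theta=0$, the first selection is an anchor, so $\Delta\ge K^{1-\delta}/(9\ell)$. If $\theta=1/2$, Step 2 gives $\Delta\ge K^{3\delta}/2$, and we use $K^{1/4}\sqrt t/\Delta\le1+\sqrt K/\Delta$. Therefore $|f|\le Q_tR$, where
$$Q_t=C\ell\quad(\theta=0),\qquad Q_t=C+\frac{C\sqrt{K\ell}}{\max\{t,K^{3\delta}\}}\quad(\theta=\tfrac12).\tag{12}$$

Put $\eta=K^{-\delta/2}$. In both cases $Q_t\le\sqrt K$ and $w_+Q_t=o(\eta)$. If $R$ were $\rho/K$, then $|f|\le\rho/\sqrt K$, contradicting the definition of $R$. So $R=\rho-\gamma_+|f|$, and
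$$\tau\ge\rho-|f|\ge R-w_+|f|\ge(1-o(\eta))R\ge\rho/(2K).\tag{13}$$
Together with (3), this proves (6). It also shows that the index selected at this step satisfies
$$|\zeta_i|>(1-\eta)R.\tag{14}$$

*Step 4: The case $1\le t\le\eta K$.* Let $\omega$ be arbitrary. By (13), each $i\in\mathcal U$ has $[\zeta_i]_\omega\le\rho-\gamma_i[f]_\omega\le2\tau_\omega$. Hence $\mathcal N(\omega,2\tau_\omega)\le t$. By Lemma 2(b), at most $C(t+\ell)$ ordinary indices lie in $\mathcal T$ or have $|[\zeta_i]_\omega|>2\tau_\omega$. Each of them has $|z_i|\le2\rho\le CQ_t\tau$. Lemma 2(c) covers the others, and (12) gives
$$\sum_{\mathcal O}[z_i]_\omega^2\le C\tau_\omega^2\big((t+\ell)Q_t^2+K^{1-\delta}\big)\le C\ell^3\eta K\tau_\omega^2 .$$
This proves (c).

*Step 5: The case $t>\eta K$.* Here we must show that $f$ is much smaller than $R$. Subscripts $s$ and $t$ indicate the step. Let $t_0=\lceil\sqrt K\rceil$, and let $s\in[t_0,t]$ minimize $R_s$. Rescale $\mathbf x$ so that $R_s=1$. By (12), $\varphi=|f_s|\le C\ell$.

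By (14), all indices selected at steps $t_0,\dots,t-1$ have $|\zeta_i|>1-\eta$. Hence
$$\nu_0:=\nu(1-\eta)\ge\eta K/(2w_+).$$
By (1), the quantities $K$, $t_0/w_-$, $\sqrt{K\ell}/w_-$ and $K^{1-\delta}/w_+$ are all $O(\eta\nu_0)$. Lemma 2(e) gives
$$\nu(y)\ge(y^{-5/4}-C\eta)\,\nu_0\qquad(y\ge1).\tag{15}$$

We first show that $\varphi=O(\ell\eta)$, and may assume $\varphi>0$. Apply Step 3 at step $s$. Let $W$ be the sum of $|\xi_i|$ over those $i\in\mathcal T_s\cap\mathcal J$ with $|\zeta_i|>1$, so that $W\le\nu_0$. Every other member of $\mathcal T_s\cap\mathcal J$ is among the first $t_0$ selections or has $1-\eta<|\zeta_i|\le1$. By (15) these members contribute $O(\eta\nu_0)$, and (10) becomes
$$D_s\varphi\le W+C\eta\nu_0.\tag{16}$$

By (11), $w_i|\xi_i|\le1-(|\zeta_i|^2-1)/(2\varphi)$ on $\mathcal J$. Using (15) and $1-y^{-5/8}\le\frac58(y-1)$, we get
$$W\le\frac1{2\varphi}\int_1^{1+2\varphi}\big(\nu(1)-\nu(\sqrt y)\big)\,dy\le\Big(\frac58\varphi+C\eta\Big)\nu_0 .$$
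By (9), ordinary indices with $|\zeta_i|>1+2\varphi$ lie in $\mathcal T_s\setminus\mathcal J$. Hence $D_s\ge(1-w_+)\big(W+\nu(1+2\varphi)\big)$. Inserting both bounds in (16) gives
$$\varphi(1+2\varphi)^{-5/4}\le\tfrac58\varphi(1-\varphi)_++C\ell\eta .$$
This is impossible for $1\le\varphi\le C\ell$. For $\varphi<1$ we have $(1-\varphi)(1+2\varphi)^{5/4}\le\frac98\,3^{1/4}<\frac32$, so the first term on the right is at most $15/16$ of the left side. Thus $\varphi=O(\ell\eta)$, and $D_t\ge D_s\ge\nu_0/2$.

Now consider step $t$. By (9), every $i\in\mathcal U_t\subset\mathcal U_s$ has $|\zeta_i|\le1+2\varphi$. The set $\mathcal U_t\cap\mathcal O$ differs from $\mathcal J(0,1-\eta)$ only in some of the first $t_0$ selections and in indices with $1-\eta<|\zeta_i|\le1+2\varphi$. By (15), the sum of $|x_i|$ over this difference is $O(\ell\eta\nu_0)$. The anchors in $\mathcal U_t$ contribute at most $K$. Lemma 2(a) bounds $|\sum\gamma_ix_i|$ over $\mathcal J(0,1-\eta)$ by $C\sqrt{K\ell}/w_-$. Since $\rho_t\le|f_t|+2$, (8) gives $|f_t|=O(\ell\eta)$.

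It follows that $|z_i|=O(\ell\eta)$ on $\mathcal T_t$. By Lemma 2(d),
$$\sum_{\mathcal O}|z_i|^2\le(1+o(1))\frac K{2\Lambda}+O(K\ell^2\eta^2).$$
Finally $R_t\ge1$, so $\tau\ge1-\eta$ by (13). This proves (c). ∎

## Appendix D: Proof of Theorem 1

Choose $\delta$ so small that the assumption on $M$ implies $M\Lambda/K\ge(1+\delta)\ln N$. Condition on everything except the private flips of the columns outside $\mathcal S$, and assume the events of Lemmas 1–3. This fixes the run of restricted OMP. OMP follows the same run if, at every step, each false column has strictly smaller correlation than the best true column. Lemma 3(a) handles the anchors.

Fix a step, a direction $\omega$ and an ordinary $j\notin\mathcal S$ with label $c$. By Lemma 1(b) and (3), up to $O(K^{-10}\rho)$, the number $\langle\mathbf u_c,\mathbf r\rangle$ equals $(1-\lambda_c)g_i+\lambda_c\gamma_cf$ if $c$ is the label of some $i\in\mathcal O$, and $\gamma_cf$ otherwise. In both cases
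$$[\langle\mathbf u_c,\mathbf r\rangle]_\omega\le\rho-\lambda_c\tau_\omega+O(K^{-10}\rho).\tag{17}$$

Put $\xi_i=[h_i]_\omega$ and $\mathbf Y=\mathbf Y(\boldsymbol\xi)$, and let $\mathcal F$ be the set of private flips of $j$. Since $\mathbf Y$ sums to zero on each cell,
$$[\langle\mathbf v_j,\mathbf r\rangle]_\omega=\frac4M\sum_{m\in\mathcal F}Y_m.\tag{18}$$
Lemma 1(b), Lemma 3 and (2) give
$$\frac1M\sum_mY_m^2=\frac14\sum_{\mathcal O}p_i\xi_i^2+O(K^{-8}\rho^2)\le(1+o(1))V,\qquad V=\frac{K\tau_\omega^2}{16\Lambda w_+}.$$

Next we truncate the large positive values of $\mathbf Y$. From $w_i\xi_i\le\rho-\gamma_i[f]_\omega$ and Lemma 3(b), we have $\xi_i\le C\tau_\omega/w_-$. Also $q_i|\xi_i|\le|z_i|\le C\tau_\omega/w_-$. The variable defining $P(\boldsymbol\xi,\cdot)$ is a sum of independent centered terms with values in $\{0,-q_i\xi_i,(1-q_i)\xi_i\}$. These terms are therefore at most $C\tau_\omega/w_-$, and by (1) their total variance is at most $2V\le K^{5\delta}\tau_\omega^2/w_-^2$.

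For $\Theta=K^{4\delta}\tau_\omega/w_-$, the one-sided Bernstein inequality gives $P(\boldsymbol\xi,\Theta)\le e^{-K^\delta}$. By Lemma 1(c), replacing $Y_m$ by $Y_m'=\min\{Y_m,\Theta\}$ changes (18) by $O(K^{-10}\rho)$, for every $\mathcal F$.

The mean of $\mathbf Y'$ on each cell is nonpositive. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [14, Theorem 4]. Using $e^y\le1+y+\frac12y^2e^{y_+}$, we obtain for $s\ge0$
$$\ln\mathbb E\exp\Big(s\sum_{m\in\mathcal F}Y_m'\Big)\le(1+o(1))\tfrac12s^2e^{s\Theta}q_cMV .$$
Take $s=\lambda_c\tau_\omega/(4q_cV)$. By (1) and (2), $s\Theta=O(\Lambda K^{-\delta})$ and $\lambda_c^2w_+/q_c=2+o(1)$. Markov's inequality gives
$$\Pr\Big(\frac4M\sum_{m\in\mathcal F}Y_m'\ge(1-\ell^{-1})\lambda_c\tau_\omega\Big)\le\exp\Big(-(1-o(1))\frac{M\lambda_c^2\tau_\omega^2}{32q_cV}\Big)=e^{-(1-o(1))M\Lambda/K}.$$

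Take a union bound over $N$ columns, $K$ steps and $K^2$ equally spaced directions. The total probability is $o(1)$, because $M\Lambda/K\ge\max\{(1+\delta)\ln N,K^{39}\}$.

By (1), (2) and Lemma 3(b), $\lambda_c\tau_\omega\ge\rho/K$. Outside the exceptional event, (17) and (18) therefore give $[\langle\mathbf s_j,\mathbf r\rangle]_\omega\le(1-K^{-2})\rho$ in all the chosen directions. Hence
$$|\langle\mathbf s_j,\mathbf r\rangle|\le\frac{(1-K^{-2})\rho}{\cos(\pi/K^2)}\le\Big(1-\frac1{2K^2}\Big)\rho .$$
By (3), this is smaller than the best true correlation. ∎

## Appendix E: Proof of Theorem 2

By averaging, it suffices to fix the matrix and a deterministic decoder, and to draw $\mathcal S$ uniformly. The observation is equivalent to the integer vector $\mathbf k$ that counts, in each row, the negative entries in the columns of $\mathcal S$. Each coordinate is hypergeometric, with variance at most $K/4$. By Markov's inequality, $\|\mathbf k-\mathbb E\mathbf k\|_2\le\frac12\sqrt{MK\ell}$ with probability at least $1-1/\ell$.

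The unit cubes centered at the integer points of this ball lie in a ball of radius $\sqrt{MK\ell}$, whose volume is at most $(2\pi eK\ell)^{M/2}$. The decoder is correct for at most one support per value of $\mathbf k$, which gives the first bound. For an alphabet of size $L$, each measurement is determined by $L-1$ symbol counts in $\{0,\dots,K\}$, which gives the second. ∎

## References

[1] Q. Duan, T. Kim, L. Dai, and E. Perrins, "Coherence statistics of structured random ensembles and support detection bounds for OMP," arXiv preprint, Sep. 2019.

[2] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853.

[4] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," arXiv:2008.05071.

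[5] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[6] A. G. Djackov, "On a search model of false coins," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai, vol. 16, 1975.

[7] U. Feige and A. Lellouche, "Quantitative group testing and the rank of random matrices," arXiv:2006.09074.

[8] M. Hahn-Klimroth and N. Müller, "Near optimal efficient decoding from pooled data," arXiv:2108.04342.

[9] N. H. Bshouty and H. Mazzawi, "On parity check (0,1)-matrix over $\mathbb Z_p$," in *Proc. SODA*, 2011.

[10] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[12] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," arXiv:1106.0365.

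[13] C. G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrsch. Verw. Gebiete*, vol. 9, 1968.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
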